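\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Self-normalized sums can converge along a subsequence while their partial sums processes diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{125mm}
{\bf Abstract.} Let $S_n$ and $V_n^2$ be the sum and the sum of squares of $n$ independent copies of $X$. Convergence of $S_n/V_n$ to a law not concentrated on $\{-1,1\}$ is known to force weak convergence of the processes $S_{[nt]}/V_n$. The same is true along subsequences if the limit is standard normal. We show that for general limits it is false along subsequences. We construct families of subordinators $Y$ with positive drift and infinite L\'evy measure, no two proportional in law, on which the law of $Y(1)/\sqrt{[Y]_1}$ is constant. They can have any finite number of parameters and can be placed arbitrarily near any subordinator. Hence there are a centered $X$, with moments of all orders below $2$, and a subsequence along which $S_n/V_n$ has an absolutely continuous limit law, while $S_{[nt]}/V_n$ has no limit law for all but finitely many $t$. The same results hold for normalization by the largest term.
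\end{minipage}
\end{center}

\section{Introduction}

Let $X,X_1,X_2,\ldots$ be independent, identically distributed and non-degenerate, and write
$$
S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,
$$
with $S_0=0$ and $0/0=0$. Student's statistic equals $S_n/V_n$ multiplied by $\{(n-1)/(n-S_n^2/V_n^2)\}^{1/2}$, so the two have the same limit laws along every subsequence. For a L\'evy process $Y$ whose quadratic variation $[Y]_1$ is a.s.\ positive, put
$$
\widehat Y(t)=Y(t)/\sqrt{[Y]_1},\qquad 0\le t\le1 .
$$
Processes are regarded as elements of $D[0,1]$ with the $J_1$ topology.

Logan, Mallows, Rice and Shepp (1973) found the limit laws of $S_n/V_n$ under attraction to a stable law. Their conjectured converses were proved by Gin\'e, G\"otze and Mason (1997) for the standard normal limit and by Chistyakov and G\"otze (2004) in general. Cs\"org\H o and Hu (2012) obtained the functional limits. Their Lemma 3.1 and Theorem 2.1, together with Theorem 1.1 of Chistyakov and G\"otze, give the following.

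\medskip\noindent{\bf Theorem A} {\it If $S_n/V_n\tod Z$ and $P(|Z|=1)<1$, then there are a stable L\'evy process $Y$ and constants $a_n>0$ such that $S_n/a_n\tod Y(1)$ and $S_{[nt]}/V_n\tod\widehat Y(t)$ on $D[0,1]$.}

\medskip
Theorem 2.2 of Cs\"org\H o and Hu treats a subsequence $m_n\to\infty$. Its hypothesis concerns sums with deterministic norming.

\medskip\noindent{\bf Theorem B} {\it Let $Y$ be a L\'evy process with $[Y]_1>0$ a.s. If $S_{m_n}/b_n\tod Y(1)$ for some $b_n>0$, then $S_{[m_nt]}/V_{m_n}\tod\widehat Y(t)$ on $D[0,1]$.}

\medskip
Self-normalization is meant to dispense with constants such as $b_n$, and Theorem A suggests replacing this hypothesis by
\begin{equation}\label{q}
S_{m_n}/V_{m_n}\tod\widehat Y(1).
\end{equation}
The result would be a self-normalized form of Skorokhod's theorem that a scaled random walk converges to a L\'evy process as soon as its endpoint converges [Kallenberg (2002), Theorem 16.14]. For Brownian motion the replacement is possible. This follows from the next result, a special case of Theorem 2.1 of Li, Liu, Shao, Shi and Xu (2026); see Mason (2005) for earlier work on arrays.

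\medskip\noindent{\bf Theorem C} {\it If $S_{m_n}/V_{m_n}\tod N(0,1)$, then $S_{m_n}/b_n\tod N(0,1)$, where $b_n$ is a median of $V_{m_n}$.}

\medskip
For \eqref{q} to suffice in general, the law of $\widehat Y(1)$ would have to determine that of $\widehat Y$. We know of no earlier result that decides this. Subsequential limits of related ratios are studied by Kevei and Mason (2012) and Pavlenkov (2026). Catalano and Lavenant (2023) study identifiability from the law of an entire normalized random measure, which carries much more information than one ratio.

We prove that the law of $\widehat Y(1)$ does not determine that of $\widehat Y$, and that \eqref{q} does not imply convergence of the processes to any limit. The examples are subordinators with positive drift. They occur in every neighborhood of every subordinator, in particular of the positive stable processes in Theorem A.

\section{Main results}

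A subordinator is a nondecreasing L\'evy process $Y(t)=bt+\sum_{s\le t}\Delta Y(s)$. Let $\mathcal S$ be the class of subordinators with drift $b>0$ and infinite L\'evy measure. For these, $[Y]_1=\sum_{s\le1}(\Delta Y(s))^2>0$ a.s. Two random variables $U,U'$ are of the same type if $U'\eqd cU+c'$ for some $c>0$ and real $c'$.

\begin{thm}\label{main}
Let $d\ge1$ be an integer and $\theta>0$. Let $\mathcal O$ be a weakly open set of laws that contains the law at time $1$ of some subordinator, and let $\mathcal F$ be a finite set of bounded Borel functionals on $D[0,1]$. There are $Y_p\in\mathcal S$, $p\in[0,1]^d$, such that the law of $Y_p(1)$ lies in $\mathcal O$, is weakly continuous in $p$, and the following hold.
\begin{enumerate}
\item[(i)] The law of $\widehat Y_p(1)$ does not depend on $p$. It is absolutely continuous and has finite moments of all positive orders below $\theta$.
\item[(ii)] For each $F\in\mathcal F$, $EF(\widehat Y_p)$ does not depend on $p$.
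\item[(iii)] If $p\ne q$, then $Y_p(1)$ and $Y_q(1)$ are of different types, and $\widehat Y_p(t)$ and $\widehat Y_q(t)$ have different laws for all but finitely many $t\in[0,1]$.
\end{enumerate}
\end{thm}

By (ii), adding finitely many bounded test functionals to the law of the endpoint does not restore uniqueness. A single population can realize a whole family.

\begin{cor}\label{cor}
Let $\{Y_p\}$ be as in Theorem \ref{main}. There are a random variable $X$, with $EX=0$ and $E|X|^r<\infty$ for all $0<r<2$, and integers $m_n\uparrow\infty$ such that:
\begin{enumerate}
\item[(i)] $S_{m_n}/V_{m_n}$ converges in distribution to the common law of the $\widehat Y_p(1)$;
\item[(ii)] the laws of the processes $S_{[m_nt]}/V_{m_n}$ are relatively compact, and their limit points are exactly the laws of $\widehat Y_p$, $p\in[0,1]^d$;
\item[(iii)] $S_{[m_nt]}/V_{m_n}$ converges in distribution for only finitely many $t$;
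\item[(iv)] $(S_{m_n}-c_n')/c_n$ has no non-degenerate limit law for any constants $c_n>0$ and $c_n'$.
\end{enumerate}
\end{cor}

The range of $r$ is best possible, since for a centered $X$ with finite variance the processes converge by Donsker's theorem. Within $\mathcal S$, infinitely many marginals do determine the process.

\begin{thm}\label{pos}
If $Y,Y'\in\mathcal S$ and $\widehat Y(t)\eqd\widehat{Y'}(t)$ for infinitely many $t\in(0,1]$, then $Y'\eqd cY$ for some $c>0$.
\end{thm}

Cs\"org\H o and Hu also treat the ratio of the largest term to the sum, which goes back to Darling (1952). It behaves in the same way.

\begin{thm}\label{max}
Theorems \ref{main} and \ref{pos} and Corollary \ref{cor} remain true when $\sqrt{[Y]_1}$ is replaced throughout by $J=\max_{t\le1}\Delta Y(t)$, and $V_n$ by $\max_{i\le n}|X_i|$.
\end{thm}

The families for the two normalizations need not be the same. They come from the inverse function theorem and are not explicit. We do not claim that a stable process itself belongs to such a family. Nor do we decide whether there are symmetric examples, or examples with equal marginals at two prescribed positive times.

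Here is the idea of the construction. With drift $1$, a path with a single jump $x$ has ratio $1+1/x$. Thus the leading part of the map from the L\'evy measure to the law of $\widehat Y(1)$ is a change of variable. Paths with several jumps contribute smoothing terms, except when one jump $x$ is very large. The ratio is then about $1+U/x$, with $U\eqd Y(1)$. So the tail of the L\'evy measure is seen through a multiplicative convolution, which annihilates $x^{-\zeta}$ when $EY(1)^{-\zeta}=0$. Such zeros give the map a positive Fredholm index, and hence level sets of positive dimension. Zeros of Mellin transforms play a similar role in the linear inverse problems of Jacobsen, Mikosch, Rosi\'nski and Samorodnitsky (2009).

\section{Proofs}

We use two results from operator theory.
\begin{enumerate}
\item[(F1)] [Krein (1958)] Let $k\in L^1(\mathbf R)$, and suppose that $1+\int e^{i\tau s}k(s)ds\ne0$ for all real $\tau$. Then $f\mapsto f+\int_0^\infty k(\cdot-s)f(s)ds$ is a Fredholm operator on $L^\infty(0,\infty)$, and it is injective or surjective.
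\item[(F2)] Adding a weakly compact operator to a Fredholm operator on $L^\infty$ gives a Fredholm operator of the same index. Indeed, weakly compact operators on a $C(K)$ space are strictly singular [Pe\l czy\'nski (1965)], and Kato (1958) proved the assertion for strictly singular perturbations.
\end{enumerate}
We also need an elementary fact about image measures.
\begin{enumerate}
\item[(F3)] Let $f_m\to f$ in $L^1(\mathbf R^r)$, where $f$ vanishes outside an open set $O$. Let $\phi$ be a real $C^1$ function on $O$ with $\nabla\phi\ne0$ a.e. Suppose that the real measurable functions $\phi_m$ converge to $\phi$ in $C^1$ on each compact subset of $O$. Then the image of $f_m\,dz$ under $\phi_m$ converges in total variation to the image of $f\,dz$ under $\phi$, which is absolutely continuous.
\end{enumerate}
Taking images does not increase total variation. So it suffices to prove (F3) when $f_m=f$ is continuous and supported in the interior of a closed box in $O$ on which one partial derivative of $\phi$ has no zero. A change of variable in that coordinate then gives densities that converge boundedly and have a common bounded support.

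Fix $\theta>0$, put $\kappa=5\theta+2$, and let $\beta,\eps$ satisfy
\begin{equation}\label{par}
\beta>\kappa,\qquad 0<\eps(\beta+\kappa)\le\log2 .
\end{equation}
Let $\lambda(dx)=dx/x$ on $(0,\infty)$; its powers are also denoted by $\lambda$. Put $W(x)=\min(x,x^{-\beta})$. Let $\cE\cong L^\infty$ be the Banach space of real measurable functions on $(0,\infty)$ with
$$
\|g\|=\operatorname{ess\,sup}|g|/W<\infty,
$$
and write $\bar g=\int g\,d\lambda$. For $0\le g\in\cE$, let $Y^g\in\mathcal S$ have drift $1$ and L\'evy measure
$$
\nu_g=(g+\theta\one_{(0,\eps)})\lambda .
$$

For a finite or summable list $w$ of positive numbers, define
$$
A(w)=1+\sum w_i,\qquad v(w)=\Big(\sum w_i^2\Big)^{1/2},\qquad B=A-v,\qquad \rho=v/B .
$$
If $w$ lists the jumps of $Y^g$ on $[0,1]$, then $\widehat{Y^g}(1)=A(w)/v(w)$. We write $(w,\xi)$ for concatenation. Clearly
\begin{equation}\label{scale}
(A,v)=B\cdot(1+\rho,\rho),\qquad B(x,w)\le A(w)\quad(x>0).
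\end{equation}
Moreover, for both $R=A$ and $R=B$,
\begin{equation}\label{mono}
1\le R(w)\le R(w,x)\le R(w)+x\qquad(x>0).
\end{equation}

The first lemma allows us to use $\rho$ as a coordinate in place of the largest jump.

\begin{lemma}\label{geom}
Let $n\ge2$ and $O_y=\{z\in(0,\infty)^{n-1}:\rho(\max z,z)<y\}$, $y\ge0$. For each $z$, the function $\rho(x,z)$ increases strictly to infinity on $x>\max z$. For $z\in O_y$, let $\chi_y(z)>\max z$ be the point where it equals $y$. This is a smooth function of $(y,z)$. Put $\eta_y=\partial\log\chi_y/\partial\log y$.
\begin{enumerate}
\item[(a)] $0<\eta_y(z)W(\chi_y(z))\le n^\beta B(\chi_y(z),z)^2\,W(y)$.
\item[(b)] For every $y\ge0$, $\nabla\chi_y\ne0$ a.e.\ on $O_y$, and $\one_{O_{y'}}\to\one_{O_y}$ a.e.\ as $y'\to y$.
\item[(c)] As $y\to\infty$, $O_y$ eventually contains any given compact set. On that set $\chi_y/y\to A$ in $C^1$, $\eta_y\to1$, and $B(\chi_y(z),z')\to A(z')$ for every sublist $z'$ of $z$.
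\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof]
Evaluate $v,B,\rho$ at $(x,z)$, where $x>\max z$. Since $v^2\le x(A(x,z)-1)$,
\begin{equation}\label{der}
\frac{\partial\log\rho}{\partial\log x}=\frac{(x/v)^2A(x,z)-x}{B}\ge\frac{(x/v)^2}{B}\ge\frac1{nB}.
\end{equation}
Also $\rho\ge x/A(z)$. This proves the initial assertions and gives $\eta_y\le nB$. At $x=\chi_y(z)$ we have $v=yB$, so $y/\sqrt n\le x\le yB$. Hence $W(x)\le n^{\beta/2}BW(y)$, and (a) follows because $\beta>2$.

With $T=1+1/y$, the equation for $\chi_y$ is $A=Tv$. Therefore
\begin{equation}\label{grad}
\frac{\partial\chi_y}{\partial z_i}=\frac{1-Tz_i/v}{Tx/v-1}.
\end{equation}
If the gradient vanishes, then $z_i/v=1/T$ for all $i$, which fixes the direction of $(x,z)$. But $\rho$ is strictly increasing along rays from the origin, since $1/\rho(w)=1/v(w)+\sum w_i/v(w)-1$. So the gradient vanishes at no more than one point. For the same reason $\{z:\rho(\max z,z)=y\}$ meets each ray at most once and is a null set. This proves (b).

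For $z$ in a compact set and $y\to\infty$, we have $x\to\infty$ and $v-x=O(1/x)$. Thus $B(x,z')\to A(z')$ and $x/y=xB/v\to A(z)$. The first numerator in \eqref{der} tends to $A(z)$, so $\eta_y\to1$. Finally $y(Tx/v-1)\to1$, and \eqref{grad} gives $y^{-1}\partial\chi_y/\partial z_i\to1$.
\end{proof}

Next we use scale invariance to remove the infinitely many small jumps exactly. Let $\Pi_a$ be a Poisson process on $(0,a)$ with intensity $\theta\lambda$, so that $\Pi_{ca}\eqd c\Pi_a$. For a bounded measurable function $\Phi$ of unordered lists, put $u_a(w)=E\Phi(w,\Pi_a)$. If $\mathcal J_g$ is the list of jumps of $Y^g$ on $[0,1]$, then
\begin{equation}\label{pois}
e^{\bar g}E\Phi(\mathcal J_g)=u_\eps(\emptyset)+\sum_{k\ge1}\frac1{k!}\int u_\eps(x)\prod_{l=1}^kg(x_l)\,\lambda(dx).
\end{equation}

For $R\in\{A,B\}$, a finite list $w$, and $M\ge1$, define, with $\xi_0=\eps$,
\begin{align*}
P_j^R(w)&=\{\xi\in\mathbf R^j:\ \xi_{i-1}<\xi_i<\eps R(w,\xi_1,\ldots,\xi_{i-1}),\ 1\le i\le j\},\\
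Q_j(M)&=\{\xi\in\mathbf R^j:\ \eps<\xi_1<\cdots<\xi_j<\eps Me^{\eps j}\}.
\end{align*}
For $j=0$ both sets consist of the empty list, which has measure one. By \eqref{mono},
\begin{equation}\label{incl}
R(w)\le M,\ \ \xi\in P_j^R(w)\quad\Longrightarrow\quad R(w,\xi)\le Me^{\eps j},\ \ \xi\in Q_j(M).
\end{equation}
Furthermore, $\theta^j\lambda(Q_j(M))=(\theta\log(Me^{\eps j}))^j/j!\le4^{-j}(Me^{\eps j})^{4\theta}$. Thus \eqref{par} yields
\begin{equation}\label{vol}
\theta^j\lambda(Q_j(M))(Me^{\eps j})^c\le2^{-j}M^{c+4\theta},\qquad0\le c\le\beta+\theta+2 .
\end{equation}

\begin{lemma}\label{exp}
For $R\in\{A,B\}$ and every finite list $w$,
$$
u_\eps(w)=\sum_{j\ge0}(-\theta)^j\int_{P_j^R(w)}R(w,\xi)^\theta\,u_{\eps R(w,\xi)}(w,\xi)\,\lambda(d\xi).
$$
\end{lemma}

\begin{proof}[\bf Proof]
For $a\le a'$, conditioning on the largest point of $\Pi_{a'}$ gives
$$
u_{a'}(w)=(a/a')^\theta u_a(w)+\theta\int_a^{a'}(x/a')^\theta u_x(w,x)\,\lambda(dx).
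$$
Put $\tilde u_a=(a/\eps)^\theta u_a$. For $\eps\le a\le\eps R(w)$ we obtain
$$
\tilde u_a(w)=R(w)^\theta u_{\eps R(w)}(w)-\theta\int_a^{\eps R(w)}\tilde u_x(w,x)\,\lambda(dx).
$$
By \eqref{mono}, this identity applies again to the integrand. Iterate it, starting from $a=\eps$. By \eqref{incl} and \eqref{vol}, the remainder after $j$ steps and the $j$th term of the series are both at most $2^{-j}R(w)^{5\theta}\sup|\Phi|$ in modulus.
\end{proof}

Two choices of $\Phi$ will be used. By \eqref{scale} and the scaling of $\Pi_a$,
\begin{align}
u_{\eps B(w)}(w)&=u_\eps(\rho(w))&&\text{if }\Phi=\varphi(A/v),\ \varphi\text{ bounded},\label{s1}\\
u_{\eps A(w)}(w)&=A(w)^{-\zeta}u_\eps(\emptyset)&&\text{if }\Phi=A^{-\zeta},\ \re\zeta>0.\label{s2}
\end{align}

For $k\ge2$, $j\ge0$ and $g_1,\ldots,g_k\in\cE$, consider the signed measure
$$
(-\theta)^jB(x,\xi)^\theta\,\one\{\xi\in P_j^B(x)\}\prod_{l=1}^kg_l(x_l)\,\lambda(dx)\lambda(d\xi)
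$$
on $(0,\infty)^{k+j}$. Let $G_{k,j}(g_1,\ldots,g_k)$ be the $\lambda$-density of its image under $\rho$. The existence of this density is part of the next proof.

\begin{lemma}\label{map}
The series
$$
G(g)=g+\sum_{k\ge2}\sum_{j\ge0}\frac1{k!}G_{k,j}(g,\ldots,g)
$$
defines a $C^\infty$ map $\cE\to\cE$. If $g,h\ge0$ and $G(g)=G(h)$, then $\bar g=\bar h$ and $\widehat{Y^g}(1)\eqd\widehat{Y^h}(1)$.
\end{lemma}

\begin{proof}[\bf Proof]
Put $n=k+j$, $\gamma=(\beta+\kappa)/2$ and $\|g\|_1=\int|g|(1+x)^\gamma d\lambda$. Since $\kappa<\gamma<\beta$, we have $\|g\|_1\le C\|g\|$. Here $C$ denotes constants depending only on $\theta,\beta,\eps$.

Split $G_{k,j}=\sum_{i=0}^kG^i_{k,j}$. For $i\ge1$, the $i$th part comes from the region where $x_i$ is the largest of all $n$ coordinates. The part $i=0$ comes from the region where $\xi_j$ is largest, and is zero if $j=0$. We claim that
\begin{equation}\label{bd}
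\begin{split}
\|G^i_{k,j}(g_1,\ldots,g_k)\|&\le n^\beta2^{-j}\|g_i\|\prod_{l\ne i}\|g_l\|_1\qquad(i\ge1),\\
\|G^0_{k,j}(g_1,\ldots,g_k)\|&\le Cn^{3\beta}2^{-j}\prod_l\|g_l\|_1 .
\end{split}
\end{equation}

For the first bound, take $i=1$ and write $x'=(x_2,\ldots,x_k)$ and $z=(x',\xi)$. The substitution $x_1=\chi_y(z)$ gives
\begin{equation}\label{dens}
G^1_{k,j}(g_1,\ldots,g_k)(y)=W(y)\int_{O_y}\frac{g_1}{W}(\chi_y(z))\,\Gamma_y(z)\,\lambda(dz),
\end{equation}
where $\Gamma_y$ vanishes outside $O_y$, and on $O_y$
$$
\Gamma_y(z)=\frac{\eta_yW(\chi_y)}{W(y)}(-\theta)^jB(\chi_y,z)^\theta\,\one\{\xi\in P_j^B(\chi_y,x')\}\prod_{l\ge2}g_l(x_l).
$$
By \eqref{scale} we can use \eqref{incl} with $M=A(x')$. Together with Lemma \ref{geom}(a), this gives
\begin{equation}\label{dom}
|\Gamma_y(z)|\le\Gamma(z):=n^\beta\theta^j(A(x')e^{\eps j})^{\theta+2}\,\one\{\xi\in Q_j(A(x'))\}\prod_{l\ge2}|g_l(x_l)|.
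\end{equation}
Now \eqref{vol} and $A(x')\le\prod_{l\ge2}(1+x_l)$ show that
\begin{equation}\label{int}
\int\Gamma\,d\lambda\le n^\beta2^{-j}\prod_{l\ge2}\|g_l\|_1,
\end{equation}
which proves the first bound.

For the second, take $M=B(x)$. Since $\eps<\xi_j<Me^{\eps j}$, we have $1\le\eps^{-1}(Me^{\eps j})^\beta W(\xi_j)$. Insert this inequality and substitute $\xi_j=\chi_y(x,\xi_1,\ldots,\xi_{j-1})$. By Lemma \ref{geom}(a) and \eqref{vol}, the norm is at most
\begin{multline*}
\frac{n^\beta}{\eps}\int\theta^j\lambda(Q_{j-1}(M))(Me^{\eps j})^{\beta+\theta+2}\prod_l|g_l(x_l)|\,\lambda(dx)\\
\le Cn^\beta2^{-j}\int B(x)^{2\gamma}\prod_l|g_l(x_l)|\,\lambda(dx).
\end{multline*}
If $x_{(2)}$ is the second largest coordinate of $x$, then $B(x)\le k(1+x_{(2)})$ by \eqref{scale}. Hence $B(x)^2\le k^2\prod_l(1+x_l)$, and \eqref{bd} follows.

By \eqref{bd}, $G$ is a series of bounded multilinear terms with infinite radius of convergence, so it is $C^\infty$. The estimates were made on absolute values, and so they justify combining \eqref{pois}, Lemma \ref{exp} with $R=B$, and \eqref{s1}. The result is
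$$
e^{\bar g}E\varphi\big(\widehat{Y^g}(1)\big)=u_\eps(\emptyset)+\int_0^\infty u_\eps(y)\,G(g)(y)\,\lambda(dy).
$$
The function $u_\eps$ does not depend on $g$. Taking first $\varphi=1$, and then arbitrary $\varphi$, proves the last assertion.
\end{proof}

For $g\ge0$ and $\re\zeta>0$, put $\psi_g(\zeta)=E\,Y^g(1)^{-\zeta}$.

\begin{lemma}\label{fred}
Let $0\le g\in\cE$. Suppose that $\psi_g$ has no zero on the line $\re\zeta=\beta$, and has at least $N\ge1$ distinct zeros in $\re\zeta>\beta$ at which $\psi_0\ne0$. Then $G'(g)$ is Fredholm of index at least $N$.
\end{lemma}

\begin{proof}[\bf Proof]
{\it Step 1: a class of weakly compact operators.} Call a bounded operator $K$ on $\cE$ {\it negligible} if $\|Kh_m\|\to0$ whenever $h_m$ is bounded in $\cE$ and $h_m\to0$ a.e. Such operators form a norm-closed linear space.

They are weakly compact. Indeed, a bounded sequence has a subsequence $h_m$ for which $h_m/W$ converges weakly in $L^2(W\lambda)$ to some $h/W$, with $h\in\cE$. By Mazur's lemma, every further subsequence has convex combinations that converge to $h$ a.e. Their images converge to $Kh$ in norm. Hence $Kh_m\to Kh$ weakly, and the Eberlein--\v Smulian theorem applies.

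\smallskip
{\it Step 2: reduction to a convolution.} The maps $G_{k,j}$ are symmetric, so
$$
G'(g)h=h+\sum_{k\ge2}\sum_{j\ge0}\frac1{(k-1)!}\sum_{i=0}^kG^i_{k,j}(h,g,\ldots,g),
$$
with convergence in operator norm. By \eqref{bd}, each term with $i\ne1$ is bounded by a multiple of $\|h\|_1$, and is therefore negligible.

Fix $k,j$ and let $Kh=G^1_{k,j}(h,g,\ldots,g)$, as given by \eqref{dens}. Let $\omega_{k,j}$ be the image under $A$ of $f\lambda$, where
$$
f(z)=(-\theta)^jA(z)^\theta\,\one\{\xi\in P_j^A(x')\}\prod_{l\ge2}g(x_l).
$$
Since $|f|\le\Gamma$, this is a finite absolutely continuous signed measure on $(1,\infty)$. Define $L_{k,j}h(y)=0$ for $y<1$, and for $y\ge1$ put
\begin{equation}\label{L}
L_{k,j}h(y)=\int h(yt)\,\omega_{k,j}(dt)=W(y)\int\frac hW(yA(z))\,A(z)^{-\beta}f(z)\,\lambda(dz).
\end{equation}
We show that $K-L_{k,j}$ is negligible.

Let $\mu_y$ be the image of $\Gamma\one_{O_y}\lambda$ under $\chi_y$, with $\mu_0=0$. By Lemma \ref{geom}(b) and (F3), these measures are absolutely continuous and depend continuously on $y\in[0,\infty)$ in total variation. So $\{\mu_y:y\le r\}$ is compact for each $r<\infty$. If $h_m$ is bounded and tends to zero a.e., it follows that $\sup_{y\le r}\int|h_m/W|\,d\mu_y\to0$. By \eqref{dens} and \eqref{dom}, $\one_{(0,r]}K$ is negligible. The same argument, with $yA$ in place of $\chi_y$ and $1\le y\le r$, applies to $\one_{(0,r]}L_{k,j}$.

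Now let $y\to\infty$. By Lemma \ref{geom}(c), $\Gamma_y\to A^{-\beta}f$ outside the null sets $\{\xi_i=\eps A(x',\xi_1,\ldots,\xi_{i-1})\}$. By \eqref{dom}, the convergence holds in $L^1(\lambda)$. Hence, by (F3), the image of $\Gamma_y\lambda$ under $\chi_y/y$ tends in total variation to the image of $A^{-\beta}f\lambda$ under $A$. Comparing \eqref{dens} with \eqref{L}, we get
$$
\|\one_{(r,\infty)}(K-L_{k,j})\|\to0\qquad(r\to\infty).
$$
Thus $K-L_{k,j}$ is a norm limit of negligible operators.

By \eqref{int}, the series $\omega=\sum_{k,j}\omega_{k,j}/(k-1)!$ converges in total variation. We conclude that $G'(g)-I-L$ is negligible, where
$$
Lh(y)=\one_{\{y\ge1\}}\int_1^\infty h(yt)\,\omega(dt).
$$

\smallskip
{\it Step 3: the index.} By (F2), it suffices to consider $I+L$. We complexify, which does not change the index. On functions supported in $(0,1)$ this operator is the identity. On functions supported in $[1,\infty)$, the substitution $H(s)=e^{\beta s}h(e^s)$ turns it into
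$$
H\longmapsto H+\int H(\cdot+\log t)\,t^{-\beta}\omega(dt)\quad\text{on }L^\infty(0,\infty).
$$
This has the form in (F1). Its symbol is the restriction to $\re\zeta=\beta$ of
$$
a(\zeta)=1+\int t^{-\zeta}\omega(dt).
$$
Combining \eqref{pois}, Lemma \ref{exp} with $R=A$, and \eqref{s2}, we find
$$
e^{\bar g}\psi_g(\zeta)=a(\zeta)\psi_0(\zeta).
$$
So $a$ has no zero on the line, and (F1) applies. Also $a$ has at least $N$ zeros $\zeta$ to the right of the line. The corresponding functions $y^{-\zeta}\one_{\{y\ge1\}}$ are linearly independent elements of the kernel of $I+L$. As the operator is not injective, it is surjective, and its index is at least $N$.
\end{proof}

It remains to produce the zeros.

\begin{lemma}\label{zeros}
Given $\theta$, $N$, and $\mathcal O$ as in Theorem \ref{main}, there are $\beta,\eps$ satisfying \eqref{par}, a function $g$ satisfying the hypotheses of Lemma \ref{fred}, and $b>0$, such that the law of $bY^g(1)$ lies in $\mathcal O$.
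\end{lemma}

\begin{proof}[\bf Proof]
We begin with Bohr's classical method of twisting a Dirichlet series. Let $U$ be Poisson with mean $c>(1+\pi)^{\kappa+1}$, and put
$$
f(\zeta)=e^cE(1+\pi U)^{-\zeta}=1+\sum_{k\ge1}\frac{c^k}{k!}(1+k\pi)^{-\zeta}.
$$
Since $f(\kappa+1)>2$ and $f(+\infty)=1$, the function $2-f$ has a real zero larger than $\kappa+1$. The numbers $\log(1+k\pi)$, $k\ge1$, are rationally independent, because $\pi$ is transcendental and the polynomials $1+kx$ are pairwise coprime. Kronecker's theorem gives $\tau_m\to\infty$ such that $(1+k\pi)^{-i\tau_m}\to-1$ for every $k\ge1$. Then $f(\zeta+i\tau_m)\to2-f(\zeta)$ locally uniformly. By Hurwitz's theorem, $f$ has infinitely many zeros in $\re\zeta>\kappa+1$.

Choose $N$ disjoint open discs in that half-plane, each containing a zero of $f$. Call a $[1,\infty]$-valued variable $Z$ {\it good} if $P(Z<\infty)>0$ and $EZ^{-\zeta}$ has a zero in each disc, where $\infty^{-\zeta}=0$. If $Z_m\tod Z$ in $[1,\infty]$, then $EZ_m^{-\zeta}\to EZ^{-\zeta}$ boundedly, and hence locally uniformly, on $\re\zeta>0$. So if $Z$ is good, then $Z_m$ is good for large $m$.

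Call a compound Poisson variable {\it regular} if its L\'evy measure has a bounded density with compact support in $(0,\infty)$. The law at time $1$ of any subordinator is a weak limit of laws of regular variables. Since $1+\pi U$ is good, we can choose independent regular $U_1,U_2$ such that $1+U_1$ is good and the law of $U_2$ lies in $\mathcal O$. Put
$$
Z_b=1+U_1+U_2/b .
$$
As $b\to0$, we have $bZ_b\to U_2$. Also $Z_b$ converges to a variable with transform $P(U_2=0)E(1+U_1)^{-\zeta}$, and this variable is good. Fix $b$ so small that $Z_b$ is good and the law of $bZ_b$ lies in $\mathcal O$.

Let $g\lambda$ be the L\'evy measure of $U_1+U_2/b$. Then $g\in\cE$ for every $\beta$. As $\eps\to0$, we have $Y^g(1)\tod Z_b$, and $\psi_0\to1$ uniformly on the discs. Fix $\eps\le(\log2)/(2\kappa+1)$ so small that $Y^g(1)$ is good, $\psi_0$ has no zero in the discs, and the law of $bY^g(1)$ lies in $\mathcal O$. Finally, choose $\beta\in(\kappa,\kappa+1)$ different from the real parts of the countably many zeros of $\psi_g$.
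\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We may take the functionals to be real. Apply Lemma \ref{zeros} with $N=d+|\mathcal F|$. For $F\in\mathcal F$ and $h\ge0$ we have, as in \eqref{pois},
$$
EF(\widehat{Y^h})=e^{-\bar h}\sum_{k\ge0}\frac1{k!}\int f_k(x)\prod_{l=1}^kh(x_l)\,\lambda(dx),
$$
where $f_k$ does not depend on $h$ and $|f_k|\le\sup|F|$. The right side defines a smooth function on $\cE$. Adjoin these functions to $G$ to obtain a smooth map $\widetilde G:\cE\to\cE\times\mathbf R^{|\mathcal F|}$.

By Lemma \ref{fred}, $\widetilde G'(g)$ is Fredholm of index at least $d$. The same holds in a neighborhood of $g$. For small $\delta>0$, that neighborhood contains the open ball $\mathcal U$ with center $g+2\delta W$ and radius $\delta$. Every $h\in\mathcal U$ is positive. The Laplace exponent of $Y^h$ is continuous in $h$, so for small $\delta$ the law of $bY^h(1)$ lies in $\mathcal O$ for all $h\in\mathcal U$.

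Choose $h_*\in\mathcal U$ at which the kernel of $\widetilde G'$ has minimal dimension, and call this kernel $\mathcal K$. Then $\dim\mathcal K\ge d$. We use the usual local form of a Fredholm map [cf.\ Smale (1965)]. Let $\mathsf P_1$ and $\mathsf P_2$ be bounded projections onto $\mathcal K$ and onto the range of $\widetilde G'(h_*)$. By the inverse function theorem, $(e,w)=(\mathsf P_1h,\mathsf P_2\widetilde G(h))$ are smooth coordinates near $h_*$. In these coordinates,
$$
\widetilde G(e,w)=w+\Theta(e,w),\qquad \Theta(e,w)\in\ker\mathsf P_2 .
$$
The kernel of the derivative is $\ker\partial_e\Theta\times\{0\}$. Minimality of $\dim\mathcal K$ forces $\partial_e\Theta\equiv0$. So $\widetilde G$ is locally independent of $e$. We obtain a continuous injection $p\mapsto h_p$ of $[0,1]^d$ into $\mathcal U$ along which $\widetilde G$ is constant.

Put $Y_p=bY^{h_p}$. Then (ii) holds, and Lemma \ref{map} gives the first assertion of (i).

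For $h=h_p$ and a Borel set $\Lambda$, the Mecke formula gives
$$
P\big(\widehat{Y^h}(1)\in\Lambda\big)=E\int\one\{x>\max\mathcal J_h,\ (A/v)(x,\mathcal J_h)\in\Lambda\}\,\nu_h(dx).
$$
On $x>\max\mathcal J_h$ the derivative of $A/v$ is $(v^2-xA)/v^3<0$. As $\nu_h$ is absolutely continuous, the right side vanishes for null $\Lambda$.

For the moments, let $J$ be the largest jump of $Y^h$, let $J_0=\max\Pi_\eps$, and let $N_h$ be the Poisson number of jumps contributed by $h\lambda$. Then
\begin{equation}\label{mom}
\widehat{Y^h}(1)\le\frac{Y^h(1)}{J}\le\frac1{J_0}+N_h+\sum_{x\in\Pi_\eps}\frac{x}{J_0}.
\end{equation}
The last sum is distributed as $1+\sum_{x\in\Pi_1}x$ and has all moments. Since $P(J_0\le x)=(x/\eps)^\theta$ for $x\le\eps$, (i) follows.

Suppose that $Y_q(1)\eqd cY_p(1)+c'$ with $c>0$. Then $\nu_{h_q}(x,\infty)=\nu_{h_p}(x/c,\infty)$. But
$$
\nu_h(x,\infty)=\theta\log(\eps/x)+\bar h+o(1)\qquad(x\to0),
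$$
and $\bar h_p=\bar h_q$ by Lemma \ref{map}. Hence $c=1$, so $h_p=h_q$ and $p=q$. The rest of (iii) follows from Theorem \ref{pos}, whose proof below is independent of the foregoing.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{pos}]
Let $Y$ have drift $b$ and ranked jumps $x_i$ on $[0,1]$, and put $V=\sqrt{[Y]_1}$. Given the sizes, the jump times may be taken independent and uniform. Thus, for $s>0$,
$$
Ee^{-s\widehat Y(t)}=E\Big[e^{-sbt/V}\prod_i\big(1-t(1-e^{-sx_i/V})\big)\Big].
$$
If $t$ is complex with $|t-1|<1$, then $\re t>0$, and $|1-tc|\le1$ for $0\le c\le1$. Since $\sum x_i<\infty$, the right side is analytic in this disc.

Let $\mathcal T$ be the set of $t\in(0,1]$ at which the two marginals agree. If $\mathcal T$ accumulates in $(0,1]$, analyticity gives $\mathcal T=(0,1]$. Since $\mathcal T$ is infinite, it therefore accumulates at $0$ in every case. As $t\downarrow0$, $Y(t)/t\to b$ in probability, and so $\widehat Y(t)/t\to b/V$. Using primes for $Y'$, we conclude that $(V/b)^2\eqd(V'/b')^2$. These variables are infinitely divisible. Their L\'evy measures are the images under $x\mapsto x^2$ of those of $Y/b$ and $Y'/b'$. Hence $Y/b$ and $Y'/b'$ have the same L\'evy measure, and both have drift $1$.
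\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
We adapt Doeblin's construction of universal laws [Feller (1971), Section XVII.9]. Let $(p_n)$ have every point of $[0,1]^d$ as a limit point. Choose finite compactly supported measures $\mu_n$ on $\mathbf R$, with $\int x\,d\mu_n=0$, such that $\phi_n(u)=\int(e^{iux}-1)\mu_n(dx)$ is within $1/n$ of the characteristic exponent of $Y_{p_n}(1)$ on $[-n,n]$. To do so, take a compound Poisson approximation and cancel its mean by an atom of very small mass far out on the negative half-line.

Starting from $m_0=1$, define recursively
$$
\sigma_n^2=1+\sum_{k<n}\frac{b_k^2}{m_k}\int x^2d\mu_k,\qquad b_n=\sigma_n\sqrt{n^3m_n},
$$
where the integer $m_n>m_{n-1}$ is so large that
$$
\frac{m_{n-1}}{m_n}\mu_n(\mathbf R)\le2^{-n},\qquad \frac1{m_n}\int|b_nx|^{2-1/n}d\mu_n\le2^{-n}.
$$
Let $X$ have characteristic function $e^\phi$, where $\phi(u)=\sum_k\phi_k(b_ku)/m_k$. Its L\'evy measure is finite, has absolute moments of all orders in $(0,2)$, and has first moment zero. So $X$ has the stated moments and is centered.

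For $|u|\le n$, the sums over $k<n$ and $k>n$ give
$$
|m_n\phi(u/b_n)-\phi_n(u)|\le\frac{m_nn^2\sigma_n^2}{b_n^2}+2\sum_{k>n}2^{-k}=\frac1n+2^{1-n}.
$$
Thus $S_{m_n}/b_n\tod Y_p(1)$ along any subsequence on which $p_n\to p$. By Theorem B, the self-normalized processes converge to $\widehat Y_p$ along it. So do all their one-dimensional marginals, since $\widehat Y_p$ has no fixed discontinuities. Compactness of the cube and Theorem \ref{main} now give (i)--(iii). If (iv) failed, the convergence of types theorem would make all the $Y_p(1)$ of one type, contrary to Theorem \ref{main}(iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{max}]
Put $v(w)=\max w$, with $v(\emptyset)=0$. Relations \eqref{scale}, \eqref{mono} and \eqref{s1} still hold. For $x>\max z$ we now have $B(x,z)=A(z)$ and $\rho(x,z)=x/A(z)$. Hence $\chi_y=yA$ and $\eta_y=1$, and Lemma \ref{geom} is immediate, since $\rho$ still increases strictly along rays. Lemmas \ref{exp}--\ref{zeros} use nothing else about $v$. In the proof of Theorem \ref{main}, the derivative of $(A/v)(x,z)$ becomes $-A(z)/x^2<0$, and \eqref{mom} already bounds $Y^h(1)/J$.

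The proof of Theorem \ref{pos} gives $J/b\eqd J'/b'$. This suffices, because $P(J\le x)=\exp\{-\nu(x,\infty)\}$, where $\nu$ is the L\'evy measure of $Y$.

In the proof of Corollary \ref{cor}, Skorokhod's theorem gives $S_{[m_nt]}/b_n\tod Y_p(t)$ on $D[0,1]$ whenever $p_n\to p$ along a subsequence. The largest absolute jump is a $J_1$-continuous functional, so the continuous mapping theorem takes the place of Theorem B.
\end{proof}

\end{document}
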